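# Density Corrected Sparse Recovery without Matrix Concentration

Claude

*Autonomous unpublished manuscript*

## Abstract

Lin, Lan and Hauptmann showed that hard thresholding with a density correction recovers a sparse vector from clustered features, at a geometric rate and with $O(s^2\log d)$ samples. We give a simpler, self-contained proof. The corrected Gram matrix is exactly an average of inner products of distinct features, so the cluster density needs no analysis and one scalar tail bound suffices. There is no matrix concentration and no union bound over supports. We obtain the published constants, and also a sharper bound that decreases with the cluster sizes. The published inequality needs three side conditions, and we show that it is false without any one of them.

## 1 Introduction

Guarantees for sparse regression usually ask the feature matrix to satisfy the Restricted Isometry Property (R.I.P.), which rules out nearly duplicated columns. [Lin *et al.*, 2015] study features that are noisy copies of hidden centers, and impose R.I.P. on the centers alone. Their algorithm, Density Corrected Sparse Recovery (DCSR), averages each cluster and uses its spread, or density, to correct the gradient. Their main result, Theorem 2, says that DCSR converges geometrically up to an error of order $1/\sqrt n$.

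Their proof treats the noise in the cluster means and the density as two random quantities, each of which must be close to its expectation. It applies matrix concentration on a fixed support and then takes a union bound over all supports.

In this paper we remove these steps. The density cancels the squared noise terms identically, for every realization of the data. What is left of the error in each entry of the Gram matrix is a scalar sum of mean zero. Passing from entries to sparse vectors costs a factor $2s$, which the published bound already allows. The only probabilistic tool is Markov's inequality applied to exponential moments.

Section 2 discusses earlier work, and section 3 fixes the model. Section 4 recalls the algorithm and proves the cancellation. Section 5 proves our convergence bound (Theorem 2), deduces the published theorem (Corollary 1), and gives the counterexamples behind its side conditions. Section 6 concludes.

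## 2 Related Work

The only earlier proof we know is that of [Lin *et al.*, 2015]. It draws on [Tropp, 2012] for concentration and on [Yuan *et al.*, 2013] for the iteration. We keep its plan of first recovering the clusters and then bounding one step, but use none of its lemmas.

Corrected Gram matrices are standard in regression with noisy covariates. [Loh and Wainwright, 2012] obtain sample size $O(s\log d)$ for $\ell_1$ methods through restricted eigenvalue conditions. Closest in technique is [Rosenbaum and Tsybakov, 2011], which analyzes another $\ell_1$ estimator by entrywise bounds, with separate bounds for the diagonal noise and its estimate. Transferring restricted eigenvalues by an entrywise bound appears in [van de Geer and Bühlmann, 2009, Section 10.1].

Our ingredients are classical. Proposition 1 is the U-statistic formula for a squared mean [Hoeffding, 1948], and [Bing *et al.*, 2020] estimate latent covariances by the same average, up to signs. Lemma 1 is the textbook Chernoff and Bernstein argument [Boucheron *et al.*, 2013, Chapter 2]. The thresholding step is from [Blumensath and Davies, 2009]; see also [Foucart, 2012] and [Chen and Maleki, 2026, Lemma A.1]. Our contribution is to recognize the U-statistic inside DCSR and to derive the theorem from it, constants included.

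## 3 Notations and Backgrounds

For $u,v\in\mathbb R^n$ let $\langle u,v\rangle=u^{\mathrm T}v/n$ and $\|u\|_n^2=\langle u,u\rangle$. The Euclidean norm is $\|\cdot\|$, and $[\mathbf w]_F$ is $\mathbf w$ with its entries outside $F$ set to zero.

The centers form a fixed matrix $\bar X\in\mathbb R^{n\times r}$, with Gram matrix $G=\bar X^{\mathrm T}\bar X/n$. The labels satisfy

$$\mathbf y=\bar X\bar{\mathbf w}_*+\boldsymbol\xi,\qquad \|\bar X^{\mathrm T}\boldsymbol\xi\|_\infty\le\sqrt n\,\xi,$$

where $\bar{\mathbf w}_*$ has support $S_*$ of size at most $s$. We observe $d$ features, partitioned into unknown clusters $C_1,\dots,C_r$ of sizes $k_i$:

$$X_a=\bar X_i+\epsilon_a\qquad(a\in C_i).$$

As the original formulas require, $r\ge2$ and $k_i\ge2$.

The noise matrix $\boldsymbol\epsilon$ has independent centered rows, and $\mathrm E\{\boldsymbol\epsilon^{\mathrm T}\boldsymbol\epsilon/n\}$ is diagonal with entries $\sigma_a^2$. It is independent of $\boldsymbol\xi$, on which we condition throughout. A *noise vector* is a fixed combination $Z=\sum_ap_a\epsilon_a$, and we write

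$$\mathrm{sd}(Z)^2=\mathrm E\|Z\|_n^2=\sum_ap_a^2\sigma_a^2 .$$

The noise is subgaussian in the usual sense: for some $K\ge1$, every coordinate $Z_m$ of every noise vector satisfies

$$\mathrm E\,e^{\lambda Z_m}\le e^{\lambda^2K^2\mathrm{sd}(Z)^2/2}\qquad(\lambda\in\mathbb R).$$

[Lin *et al.*, 2015] leave $K$ and the independence assumptions implicit, and state their bounds with a constant $c$ of at least $1/4$. We obtain $c=1/(4K^4)$. This is $1/4$ for Gaussian noise with identically distributed rows, where $K=1$.

Finally, fix $\delta\in(0,1)$ and put

$$\sigma=\max_a\sigma_a,\qquad \bar\sigma=\max_i\frac1{k_i^2}\sum_{a\in C_i}\sigma_a^2,\qquad h=K^2\sqrt{\frac{\log(6r/\delta)}{n}} .$$

## 4 Density Correction as an Exact Cancellation

We first restate the method in terms of its corrected Gram matrix $\Gamma$.

**Algorithm 1** DCSR [Lin *et al.*, 2015]

1. Starting from single columns, merge the two closest groups until $r$ groups $C_i$ remain. Single, average or complete linkage may be used.
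2. Compute the means, the densities and the corrected Gram matrix:
$$\hat X_i=\frac1{k_i}\sum_{a\in C_i}X_a,\qquad \nu_i=\frac{\sum_{a\in C_i}\|X_a-\hat X_i\|_n^2}{k_i(k_i-1)},\qquad \Gamma=\frac1n\hat X^{\mathrm T}\hat X-\mathrm{diag}(\boldsymbol\nu).$$
3. Set $\mathbf w_0=\mathbf 0$. For $t\ge1$ set
$$\hat{\mathbf w}_t=\mathbf w_{t-1}-\eta\Big(\Gamma\mathbf w_{t-1}-\frac1n\hat X^{\mathrm T}\mathbf y\Big),\qquad \mathbf w_t=[\hat{\mathbf w}_t]_{S_t},$$
where $S_t$ indexes $s$ entries of $\hat{\mathbf w}_t$ of largest magnitude.

When the clusters are recovered, we number them as the centers are numbered. The uncorrected Gram matrix is biased because it pairs each feature with itself. The density deletes exactly those pairs.

**Proposition 1.** *$\Gamma_{ij}$ is the average of $\langle X_a,X_{a'}\rangle$ over $a\in C_i$, $a'\in C_j$ with $a\ne a'$.*

*Proof.* For $i\ne j$ this is bilinearity. For $i=j$ and $k=k_i$, we have $k(k-1)\nu_i=\sum_{a\in C_i}\|X_a\|_n^2-k\|\hat X_i\|_n^2$. Hence

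$$k(k-1)\Gamma_{ii}=\Big\|\sum_{a\in C_i}X_a\Big\|_n^2-\sum_{a\in C_i}\|X_a\|_n^2=\sum_{a\ne a'\in C_i}\langle X_a,X_{a'}\rangle.\qquad\square$$

The density does not appear again.

## 5 Theoretical Analysis

All our probability estimates come from the following scalar lemma.

**Lemma 1.** *Let $0<z\le1/6$, let $u\in\mathbb R^n$ be fixed, and let $Z,Z_l,Z_l'$ be finitely many noise vectors. Put $Q=\sum_l\langle Z_l,Z_l'\rangle$ and $A=\sum_l\mathrm{sd}(Z_l)\,\mathrm{sd}(Z_l')$. Each of the inequalities*

$$|\langle u,Z\rangle|\le\tfrac32z\,\|u\|_n\,\mathrm{sd}(Z),\tag{1}$$

$$|Q-\mathrm EQ|\le6zA\tag{2}$$

*fails with probability at most $2e^{-nz^2/K^4}$.*

*Proof.* If $\mathrm Ee^{\lambda V}\le e^{\lambda^2v/2}$ for all $\lambda$, Markov's inequality gives $\Pr(|V|>x)\le2e^{-x^2/(2v)}$. Taking $V=\langle u,Z\rangle$ and $v=K^2\|u\|_n^2\mathrm{sd}(Z)^2/n$ proves (1). Taking $V=Z_m$ and integrating the tail gives $\mathrm EZ_m^{2q}\le2\,q!\,(2K^2\mathrm{sd}(Z)^2)^q$.

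For (2), we may assume $A>0$. Write $Q=\frac{K^2A}{n}\sum_mY_m$, where $Y_m$ is the contribution of row $m$. The Cauchy–Schwarz and Minkowski inequalities give $\mathrm E|Y_m|^q\le2^{q+1}q!$. So for $|\lambda|\le1/18$,

$$\mathrm Ee^{\lambda Y_m}\le1+\lambda\mathrm EY_m+\frac{8\lambda^2}{1-2|\lambda|}\le e^{\lambda\mathrm EY_m+9\lambda^2}.$$

Multiply over the rows and apply Markov's inequality with $\lambda=\pm z/(3K^2)$. $\square$

**Definition 1.** *$\bar X$ is $\tau$-distinguishable if $\|\bar X_i-\bar X_j\|_n^2\ge\tau>0$ for all $i\ne j$.*

**Theorem 1.** *Let $\bar X$ be $\tau$-distinguishable with $\tau\ge4\sigma^2$, and let $n\ge162K^4\log(6d/\delta)$. With probability at least $1-\delta$, Algorithm 1 finds the true clusters.*

*Proof.* For distinct $a\in C_i$ and $a'\in C_j$, write $X_a-X_{a'}=u+Z$ with $u=\bar X_i-\bar X_j$ and $Z=\epsilon_a-\epsilon_{a'}$. Then $\mathrm{sd}(Z)^2\le\tau/2$. Apply Lemma 1 with $z=1/9$ to $\langle u,Z\rangle$ and $\|Z\|_n^2$. Over all pairs, the failure probability is at most $2d^2(\delta/6d)^2\le\delta$. Outside this event,

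$$\begin{aligned}
\|u+Z\|_n^2&\le\tfrac53\mathrm{sd}(Z)^2\le\tfrac{10}{12}\tau&&(i=j),\\
\|u+Z\|_n^2&\ge\|u\|_n^2-\tfrac13\|u\|_n\mathrm{sd}(Z)+\tfrac13\mathrm{sd}(Z)^2\ge\tfrac{11}{12}\|u\|_n^2\ge\tfrac{11}{12}\tau&&(i\ne j).
\end{aligned}$$

Every distance within a cluster is thus smaller than every distance between clusters. While more than $r$ groups remain, each merge therefore stays inside a true cluster. $\square$

**Definition 2.** *$\bar X$ is $\delta_{3s}$-R.I.P. if every principal submatrix of $G$ of order at most $3s$ has its eigenvalues in $[1-\delta_{3s},1+\delta_{3s}]$. We write $\beta=1+\delta_{3s}$.*

R.I.P. gives $\|\bar X_i\|_n^2\le\beta$ and $\tau\le2\beta$. Together with $\tau\ge4\sigma^2$ and $k_i\ge2$, this yields

$$\sigma^2\le\beta/2,\qquad\bar\sigma\le\beta/4.\tag{3}$$

**Remark 1** Definition 2 is equivalent to that of [Lin *et al.*, 2015], since $G$ is positive semidefinite. Their lower bound on $\tau$ is $4\sigma^2$ plus nonnegative terms, so it implies ours. They use Definition 1 in their proof, but print it as $\frac1n\|\bar X_i-\bar X_j\|\ge\tau$. Corollary 1 covers this reading too, because there $\delta_{3s}<1/2$ and hence $\|\bar X_i-\bar X_j\|\ge1$.

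We can now state the convergence bound.

**Theorem 2.** *Assume the hypotheses of Theorem 1, and let $\bar X$ be $\delta_{3s}$-R.I.P. Let $\eta>0$, and put*

$$\Delta=18sh\sqrt{\beta\bar\sigma},\qquad\xi'=\xi+\tfrac32h\sqrt{\bar\sigma}\,\|\boldsymbol\xi\|.$$

*With probability at least $1-(r+1)\delta$, the errors $\mathbf v_t=\mathbf w_t-\bar{\mathbf w}_*$ satisfy, for all $t\ge1$,*

$$\|\mathbf v_t\|\le2\big(|1-\eta|+\eta(\delta_{3s}+\Delta)\big)\|\mathbf v_{t-1}\|+2\eta\Big(\sqrt{\tfrac{2s}{n}}\,\xi'+\Delta\|\bar{\mathbf w}_*\|\Big).\tag{4}$$

**Corollary 1** (Theorem 2 of [Lin *et al.*, 2015])**.** *Let $\bar X$ be $\delta_{3s}$-R.I.P. and $\tau$-distinguishable with $\tau\ge4\sigma^2$. With $c=1/(4K^4)$ and $L=\log(6d/\delta)$, put*

$$\begin{aligned}
\Delta_{3s}&=\big(\|\bar{\mathbf w}_*\|(\bar\sigma+1+\delta_{3s})+\bar\sigma\big)\sqrt{\frac{(3s+1)3sL}{nc}}+\|\bar{\mathbf w}_*\|\,\bar\sigma\sqrt{\frac{6sL}{nc}},\\
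\rho&=2\big(1-\eta(1-\delta_{3s}-\Delta_{3s})\big),\qquad b=\frac{2\eta}{1-\rho}\Big(\frac{3s}{\sqrt n}\xi+\Delta_{3s}\|\bar{\mathbf w}_*\|\Big).
\end{aligned}$$

*Suppose that $\rho<1$ and*

$$0<\eta\le1,\qquad\|\bar{\mathbf w}_*\|\ge1,\qquad\xi\ge h\|\boldsymbol\xi\|.\tag{5}$$

*Then with probability at least $1-(r+1)\delta$, for all $t\ge0$,*

$$\|\mathbf w_t-\bar{\mathbf w}_*\|\le\|\bar{\mathbf w}_*\|\rho^t+b\le(\|\bar{\mathbf w}_*\|+b)\rho^t+b .$$

The conditions (5) are absent from the published statement, and Remark 2 shows that none can be dropped. They are mild. The first allows the step $\eta=1$, which is the best one whenever (4) is a contraction. The second is a choice of units for $\mathbf y$. For the third, take $K=1$ and label noise of variance $\varsigma^2$. The usual level $\xi=\varsigma\sqrt{2\beta\log(6r/\delta)}$ then qualifies as soon as $\|\boldsymbol\xi\|_n^2\le2\varsigma^2$.

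Theorem 2 needs none of (5), and it is sharper. Unlike $\Delta_{3s}$, the quantity $\Delta$ vanishes with the feature noise and decays as $\sigma/\sqrt{n\min_ik_i}$.

The proof rests on entrywise bounds. In the next lemma, $\hat X$ and $\Gamma$ are formed from the true clusters, so we do not condition on the outcome of the clustering.

**Lemma 2.** *Under the hypotheses of Theorem 2, let $R=\Gamma-\hat X^{\mathrm T}\bar X/n$. With probability at least $1-r\delta$, for all $i,j$,*

$$|R_{ij}|\le\frac{\Delta}{2s},\qquad|\Gamma_{ij}-G_{ij}|\le\frac{\Delta}{2s},\qquad|\langle\hat X_i,\boldsymbol\xi\rangle|\le\frac{\xi'}{\sqrt n}.$$

*Proof.* Let $\theta_j$ and $\theta_j^a$ be the means of the noise columns over $C_j$ and over $C_j\setminus\{a\}$. By Proposition 1,

$$R_{ij}=\langle\bar X_i,\theta_j\rangle+\underbrace{\frac1{k_i}\sum_{a\in C_i}\langle\epsilon_a,\theta_j^a\rangle}_{Q_{ij}},\qquad\Gamma_{ij}-G_{ij}=R_{ij}+\langle\bar X_j,\theta_i\rangle .$$

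No column is paired with itself, so $\mathrm EQ_{ij}=0$.

We have $\mathrm{sd}(\theta_j)^2\le\bar\sigma$. The average of $\mathrm{sd}(\theta_j^a)^2$ over $a\in C_i$ equals $\mathrm{sd}(\theta_j)^2$ if $i\ne j$, and $\frac{k_j}{k_j-1}\mathrm{sd}(\theta_j)^2$ if $i=j$. In both cases it is at most $2\bar\sigma$. By (3) and Cauchy–Schwarz, the quantity $A$ of Lemma 1 for $Q_{ij}$ is at most $\sqrt{\beta/2}\sqrt{2\bar\sigma}$. Lemma 1 with $z=h\le1/6$ now gives

$$|\langle\bar X_i,\theta_j\rangle|\le\tfrac32h\sqrt{\beta\bar\sigma},\qquad|Q_{ij}|\le6h\sqrt{\beta\bar\sigma},\qquad|\langle\boldsymbol\xi,\theta_i\rangle|\le\tfrac32h\sqrt{\bar\sigma}\,\|\boldsymbol\xi\|_n .$$

These are at most $3r^2$ inequalities, each failing with probability at most $\delta/(3r)$. They imply the lemma, since $\Delta/(2s)=9h\sqrt{\beta\bar\sigma}$ and $\hat X_i=\bar X_i+\theta_i$. $\square$

*Proof of Theorem 2.* Work on the events of Theorem 1 and Lemma 2. Substituting for $\mathbf y$ in the update gives

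$$\hat{\mathbf w}_t-\bar{\mathbf w}_*=(I-\eta G)\mathbf v_{t-1}+\eta\mathbf g,\qquad\mathbf g=(G-\Gamma)\mathbf v_{t-1}-R\bar{\mathbf w}_*+\tfrac1n\hat X^{\mathrm T}\boldsymbol\xi.\tag{6}$$

Both $\mathbf v_{t-1}$ and $\bar{\mathbf w}_*$ are $2s$-sparse, so Lemma 2 and Cauchy–Schwarz give

$$\sqrt{2s}\,\|\mathbf g\|_\infty\le\Delta\big(\|\mathbf v_{t-1}\|+\|\bar{\mathbf w}_*\|\big)+\sqrt{2s/n}\;\xi'.$$

Let $F=S_t\cup S_*$. Since $\mathbf w_t$ is a best $s$-sparse approximation of $[\hat{\mathbf w}_t]_F$, it is at least as close to that vector as $\bar{\mathbf w}_*$ is. Hence

$$\|\mathbf v_t\|\le2\|[\hat{\mathbf w}_t-\bar{\mathbf w}_*]_F\|\le2(|1-\eta|+\eta\delta_{3s})\|\mathbf v_{t-1}\|+2\eta\sqrt{2s}\,\|\mathbf g\|_\infty .$$

The last step uses $|F|\le2s$ and R.I.P. on $F\cup\mathrm{supp}(\mathbf w_{t-1})$, which has at most $3s$ elements. The last two displays give (4). $\square$

*Proof of Corollary 1.* We only have to compare constants. From $\rho<1$ and $0<\eta\le1$ we get $\delta_{3s}+\Delta_{3s}<1/2$. Since $\|\bar{\mathbf w}_*\|\ge1$,

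$$\tfrac12>\Delta_{3s}\ge2(\beta+2\bar\sigma)K^2\sqrt{3s(3s+1)L/n}.$$

This forces $n>192K^4L$, so Theorem 2 applies. It also gives $\Delta_{3s}\ge6sh(\beta+2\bar\sigma)\ge\Delta$, because by (3)

$$\beta+2\bar\sigma-3\sqrt{\beta\bar\sigma}=(\sqrt\beta-\sqrt{\bar\sigma})(\sqrt\beta-2\sqrt{\bar\sigma})\ge0 .$$

Finally $\frac32\sqrt{\bar\sigma}\le\frac34\sqrt\beta<1$, so $\xi'\le2\xi$ and $\sqrt{2s}\,\xi'\le3s\xi$. Thus (4) implies $\|\mathbf v_t\|\le\rho\|\mathbf v_{t-1}\|+(1-\rho)b$. Iterate from $\mathbf v_0=-\bar{\mathbf w}_*$. $\square$

The proof is complete. It remains to explain why (5) was added.

**Remark 2** For any fixed $c>0$, the published inequality fails if any one condition in (5) is removed. Take $s=1$, $r=3$, $k_i=2$, $\delta=0.01$, $\bar{\mathbf w}_*=(\omega,0,0)^{\mathrm T}$, and independent $N(0,\sigma^2)$ noise entries. Fix $n$ large, then take $\sigma$ small. In each example below, the published separation condition and $0\le\rho<1$ hold.

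*Step size.* Let $G=\frac32I$, $\delta_{3s}=\frac12$, $\omega=1$, $\sigma=0$ and $\boldsymbol\xi=\mathbf 0$. The step $\eta=2$ is allowed by Lemma 2 of [Lin *et al.*, 2015] and gives $\rho=4\Delta_{3s}$. Yet $\|\mathbf v_t\|=2^t$.

*Signal scale.* Let $G=I$, $\delta_{3s}=0.1$, $\eta=1$, $\boldsymbol\xi=\mathbf 0$, $\xi=0$ and $\omega=\sigma^2$, and let $\sigma\to0$. Then $b=O(\sigma^4)$, and the clustering is correct with probability tending to one. If the bound held, $\mathbf w_t$ would eventually be supported on the first coordinate, and (6) would give $\omega|R_{11}|\le(1+|1-\Gamma_{11}|)b$. But $\Gamma_{11}\to1$ in probability, and $R_{11}/\sigma$ tends in law to $N(0,1/(2n))$. So the bound fails with probability tending to one.

*Label noise.* Let $G=I$, $\delta_{3s}=0.1$, $\eta=\omega=1$ and $\sigma>0$. Let $\boldsymbol\xi=\pm Mu$ with a random sign, where $u\ne0$ is orthogonal to the centers. Then $\xi=0$ is admissible, and the bound does not depend on $M$. Yet $\|\mathbf w_1\|=\|\hat X^{\mathrm T}\mathbf y\|_\infty/n\to\infty$ almost surely as $M\to\infty$.

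## 6 Conclusion

Density correction amounts to never pairing a feature with itself. With this identity, the convergence theorem for DCSR follows from one scalar tail bound and the usual thresholding inequality. The same argument shows how the error decreases with the cluster sizes, and it identifies the conditions that the published constants need.

The factor $s^2$ in the sample size arises only where entrywise bounds are applied to sparse vectors. We have not tried to remove it, since that step is what keeps the proof elementary.
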